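# A Short Route from Structural Causal Models to Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider structural equations over discrete variables, together with observations of the endogenous ones. Which distributions of the exogenous variables agree with this input? Zaffalon et al. (2023) show that these distributions form a credal network when the model is quasi-Markovian, and that in general they are the ones whose likelihood reaches a known upper bound. Their proofs rely on Tian's identification theorem for c-components. We obtain both results at once from the chain rule and the inequality $\log t\le t-1$. The argument uses no identification theorem and no conditional independence among the endogenous variables. We also give a direct reduction for the accompanying NP-hardness result on polytrees.

## 1. Introduction

Observations rarely determine the mechanisms behind them. Even when the equations of a structural causal model (Pearl, 2009) are known, many distributions of its latent variables may explain the same data. A counterfactual then has a range of possible values, and computing that range requires a description of all those distributions.

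The central result of Zaffalon et al. (2023) is such a description. For quasi-Markovian models it consists of a separate linear system for each latent variable, and hence of a credal network (their Theorem 4, which contains their Theorem 2). For all acyclic models it takes the form of a likelihood criterion (their Theorem 1), which underlies their EM algorithm.

We prove the two forms by a single short argument. The idea is to build, for each c-component, a *hybrid* distribution in which the component obeys the model while its outside parents obey the data. The shortfall of the log-likelihood from its upper bound is the sum of the divergences between the data and these hybrids. If the sum is zero then so is each term, and this separates the constraints.

The credal network mapping first appeared in Zaffalon et al. (2020), with a proof by arc reversal for strictly positive distributions. The likelihood criterion appeared in Zaffalon et al. (2021). The shortest earlier route we know is that of Zaffalon et al. (2023), whose Lemma 1 imports the separation of the constraints from Tian (2002); see also Tian and Pearl (2002). Recent work such as Bellot (2026) starts from the same identification formula.

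Our device has a precedent in information theory. The two-factor form of the chain rule used below is the *causal conditioning* of Kramer (1998). Permuter et al. (2011, Theorem 1) replace one of the two factors, as we do, to find optimal bets under causal side information. What we add is the observation that this inequality, applied to each c-component, makes the identification step unnecessary.

Section 2 fixes the notation and Section 3 states the main theorem. Section 4 reads the credal network off that theorem and treats complexity. Section 5 concludes. Proofs are in Appendix A, unobserved parent configurations are covered in Appendix B, and Appendix C answers two natural questions.

## 2. Background

### 2.1. Bayesian and Credal Networks

All variables have finitely many states. A *Bayesian network* (BN) gives each variable of an ordered list a conditional probability table (CPT), conditioned on some of the earlier variables. The product of the tables is a probability mass function (PMF), as one sees by summing from the last variable to the first. A *credal network* (CN) lets each row of each table vary separately in a set of PMFs (Cozman, 2000).

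We use *Gibbs' inequality*: for PMFs $p$ and $q$,

$$
D(p\,\|\,q):=\sum_{x:\,p(x)>0}p(x)\log\frac{p(x)}{q(x)}\;\ge\;0,
$$

with equality if and only if $p=q$. This follows from $\log t\le t-1$ at $t=q(x)/p(x)$, which is strict unless $t=1$. We set $\log 0=-\infty$, so $D$ may be infinite.

### 2.2. Structural Causal Models

A *partially specified structural causal model* (PSCM) $M$ has exogenous variables $\mathbf U$, endogenous variables $\mathbf V$, and an equation $V=f_V(\mathrm{Pa}_V)$ for each $V\in\mathbf V$. Its graph has an arc into $V$ from each member of $\mathrm{Pa}_V\subseteq\mathbf U\cup\mathbf V$. We assume that $M$ is *semi-Markovian*, meaning that this graph is acyclic, and we fix a topological order. Childless exogenous variables play no role and are discarded.

A choice $\theta=(\theta_U)_{U\in\mathbf U}$ of PMFs for the mutually independent exogenous variables makes the model *fully specified*. We write $P_\theta$ for the resulting PMF of $\mathbf V$.

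Delete the arcs between endogenous variables. The connected components that remain are the *c-components*. For a component $c$ we use the following notation:

- $\mathbf U^c$ and $\mathbf V^c$ are its exogenous and endogenous variables;
- $\mathbf W^c$ consists of $\mathbf V^c$ and the endogenous parents of its members;
- for $V\in\mathbf V^c$, the set $\mathbf W_V$ consists of the members of $\mathbf W^c$ that precede $V$.

Lower-case letters denote states, taken consistently within each formula. Define

$$
Q_c(\mathbf w^c):=\sum_{\mathbf u^c}\ \prod_{U\in\mathbf U^c}\theta_U(u)\prod_{V\in\mathbf V^c}\mathbf 1[f_V(\mathrm{pa}_V)=v].
\tag{1}
$$

The same expression over all of $\mathbf U$ and $\mathbf V$ is the definition of $P_\theta$. Distinct components share no exogenous variable, so distributivity gives

$$
P_\theta(\mathbf v)=\prod_c Q_c(\mathbf w^c).
\tag{2}
$$

## 3. M-Compatibility and the Likelihood

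Let $\pi$ be a PMF of $\mathbf V$, typically the relative frequencies in a dataset. The *endogenous BN* has the CPTs $P(v\mid\mathbf w_V):=\pi(v,\mathbf w_V)/\pi(\mathbf w_V)$. Its joint PMF is

$$
P(\mathbf v)=\prod_c R_c(\mathbf w^c),
\qquad
R_c(\mathbf w^c):=\prod_{V\in\mathbf V^c}P(v\mid\mathbf w_V).
\tag{3}
$$

As in Zaffalon et al. (2023), this definition presupposes that the denominators $\pi(\mathbf w_V)$ are non-zero; Appendix B treats the remaining case. The tables may contain zeros, and $P$ need not equal $\pi$. If the endogenous BN is supplied directly, without data, take $\pi:=P$.

We call $\theta$ *compatible* if $P_\theta=P$, and write $\mathcal K$ for the set of compatible $\theta$. The input is *M-compatible* if $\mathcal K\neq\emptyset$. The log-likelihoods per observation of the causal model and of the fitted BN are

$$
l(\theta):=\sum_{\mathbf v:\,\pi(\mathbf v)>0}\pi(\mathbf v)\log P_\theta(\mathbf v),
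\qquad
\lambda^*:=\sum_{\mathbf v:\,\pi(\mathbf v)>0}\pi(\mathbf v)\log P(\mathbf v).
$$

Multiplied by the sample size, these are the quantities $l$ and $\lambda^*$ of Zaffalon et al. (2023).

**Theorem 1.** *For every semi-Markovian PSCM and every $\theta$, we have $l(\theta)\le\lambda^*$. Moreover, the following are equivalent:*

- *(a) $P_\theta=P$;*
- *(b) $l(\theta)=\lambda^*$;*
- *(c) $Q_c(\mathbf w^c)=R_c(\mathbf w^c)$ for every component $c$ and every state $\mathbf w^c$.*

Thus, if $\mathcal K\ne\emptyset$, the maximum of $l$ is $\lambda^*$ and it is attained exactly on $\mathcal K$. If $\mathcal K=\emptyset$, then $l<\lambda^*$ everywhere. This is Theorem 1 of Zaffalon et al. (2023).

An example shows the construction behind the proof.

**Example 1.** Take the chain $V_1\to V_2\to V_3\to V_4$ of Zaffalon et al. (2023, Example 1), where $V_2$ and $V_4$ share an exogenous parent and form a component $c$. The chain rule reads

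$$
\pi(v_1,v_2,v_3,v_4)=
\underbrace{\pi(v_2\mid v_1)\,\pi(v_4\mid v_1,v_2,v_3)}_{R_c}\;
\underbrace{\pi(v_1)\,\pi(v_3\mid v_1,v_2)}_{S_c}.
$$

The hybrid $Q_cS_c$ draws $V_1$ and $V_3$ from the tables in $S_c$ and computes $V_2$ and $V_4$ from their equations. Note that $S_c$ keeps the full conditional $\pi(v_3\mid v_1,v_2)$, although $V_1$ is not a parent of $V_3$. This is why no independence has to be checked.

## 4. Credal Networks and Complexity

### 4.1. The Credal Network Mapping

A PSCM is *quasi-Markovian* if each component $c$ contains exactly one exogenous variable $U$. Let $K(U)$ be the set of PMFs $\theta_U$ that satisfy, for every $\mathbf w^c$, the linear equation

$$
\sum_{u:\ f_V(u,\mathrm{pa}'_V)=v\ \ \forall V\in\mathbf V^c}\theta_U(u)
=\prod_{V\in\mathbf V^c}P(v\mid\mathbf w_V),
\tag{4}
$$

where $\mathrm{Pa}'_V$ denotes the endogenous parents of $V$. These sets are the output of Algorithm 2 of Zaffalon et al. (2023). Equation (4) is condition (c) written out, so the equivalence of (a) and (c) gives their Theorem 4.

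**Corollary 1.** *For a quasi-Markovian PSCM, $\mathcal K=\prod_{U\in\mathbf U}K(U)$. That is, the compatible fully specified models are exactly the BNs of the CN that has the sets $K(U)$ at its exogenous nodes and the structural equations at the others.*

In the *Markovian* case each component also has just one endogenous variable. Equation (4) then reduces to their Algorithm 1, and the corollary to their Theorem 2. Since the sets of models coincide, so do the bounds they give for every interventional or counterfactual query.

### 4.2. Hardness on Polytrees

Zaffalon et al. (2023, Theorem 3) derive the next result from a hardness theorem for CNs. We reduce directly from satisfiability, adapting the clause-selector chain that Park and Darwiche (2004) use for MAP inference. The proof is independent of Theorem 1.

**Theorem 2.** *Computing $\max_{\theta\in\mathcal K}P_\theta(y\mid\mathrm{do}(x))$ for single variables $X$ and $Y$ is NP-hard on polytree-shaped PSCMs. This holds even for Markovian models with tabulated equations and M-compatible data.*

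The data in the reduction leave some parent configurations unobserved, although they still determine $P$ uniquely. Appendix C explains why such configurations must be allowed.

## 5. Conclusions

The credal network mapping and the likelihood criterion both express the equality case of Gibbs' inequality, applied once per c-component. The proof also gives an exact formula, Equation (5) below, for the likelihood lost on each component. When the input is not M-compatible, this formula shows where a fitted model departs from the data.

## Appendix A. Proofs

**Proof of Theorem 1.** By (2) and (3), (c) implies (a). By the definitions of $l$ and $\lambda^*$, (a) implies (b). It remains to prove the inequality and that (b) implies (c).

Fix $c$, and expand the marginal $\pi_c$ of $\pi$ on $\mathbf W^c$ by the chain rule, in topological order. The factors of the variables in $\mathbf V^c$ multiply to $R_c$, by the definition of $\mathbf W_V$. Call the product of the other factors $S_c$, so that

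$$
\pi_c=R_cS_c .
$$

If $V$ is the last variable of $\mathbf V^c$, then $\mathbf W^c=\mathbf W_V\cup\{V\}$. Every factor of $S_c$ therefore occurs in the expansion of $\pi(\mathbf w_V)>0$, and so $S_c>0$.

The hybrid $Q_cS_c$ is also a PMF of $\mathbf W^c$. Indeed, for fixed $\mathbf u^c$, the indicators in (1) and the factors of $S_c$ give each variable of $\mathbf W^c$ one CPT conditioned on earlier variables. Their product is a PMF, and $Q_cS_c$ is a mixture of these PMFs over $\mathbf u^c$.

Now take logarithms in (2) and (3):

$$
\lambda^*-l(\theta)
=\sum_c\ \sum_{\mathbf w^c:\,\pi_c(\mathbf w^c)>0}\pi_c(\mathbf w^c)\log\frac{R_c(\mathbf w^c)}{Q_c(\mathbf w^c)}
=\sum_c D(R_cS_c\,\|\,Q_cS_c).
\tag{5}
$$

By Gibbs' inequality this is non-negative, and it is zero only if $Q_cS_c=R_cS_c$ for every $c$. Cancelling $S_c$ gives (c). ∎

**Proof of Theorem 2.** Take clauses $C_1,\dots,C_m$ over Boolean variables $U_1,\dots,U_n$. We may assume that no clause contains both a variable and its negation. For $j\in\{0,\dots,m\}$ and $u\in\{0,1\}$, put

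$$
g_i(j,u):=\begin{cases}0&\text{if } j=0,\text{ or if } U_i=u \text{ makes a literal of } C_j \text{ true},\\ j&\text{otherwise.}\end{cases}
$$

The exogenous variables are the $U_i$, together with $A\in\{0,1\}$ and $B\in\{1,\dots,m\}$. The equations are

$$
X=A,\qquad Z=B,\qquad Y_1=g_1(X\cdot Z,\,U_1),\qquad Y_i=g_i(Y_{i-1},U_i)\quad(2\le i\le n).
$$

They are surjective, have tables of polynomial size, and define a Markovian polytree.

The dataset has one record for each $j\in\{1,\dots,m\}$, with $X=0$, $Z=j$ and all $Y_i=0$. However the unobserved CPT rows are filled, $P$ is uniform on these records. Since $X=0$ forces all $Y_i=0$, a choice $\theta$ is compatible exactly when $\theta_A(0)=1$ and $\theta_B$ is uniform. The PMFs of the $U_i$ are unrestricted.

Under $\mathrm{do}(X=1)$, we have $Y_n=0$ exactly when $(U_1,\dots,U_n)$ satisfies $C_B$. For compatible $\theta$, the query $P_\theta(Y_n=0\mid\mathrm{do}(X=1))$ is therefore the expected fraction of satisfied clauses. Its maximum is the largest fraction satisfied by any assignment. This equals one if and only if the clauses are simultaneously satisfiable. ∎

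## Appendix B. Unobserved Parent Configurations

If some $\pi(\mathbf w_V)$ is zero, the corresponding CPT row is undefined. Filling it arbitrarily does not preserve Corollary 1 as written. For instance, in a Markovian model $X\to Y$ where $X=1$ never occurs, the row $P(Y\mid X=1)$ enters (4) but has no effect on $P$. The same proof gives the appropriate statement.

**Theorem 3.** *Let $\pi$ be any PMF of $\mathbf V$, and fill the undefined CPT rows with arbitrary PMFs. Then $l(\theta)\le\lambda^*$, and:*

1. *$l(\theta)=\lambda^*$ if and only if, for every $c$, $Q_c=R_c$ wherever $\pi(\mathbf w^c)>0$;*
2. *$P_\theta=P$ if and only if, for every $c$, $Q_c=R_c$ wherever $P(\mathbf w^c)>0$.*

*Proof.* Fill the undefined rows in $S_c$ with arbitrary PMFs too. We still have $\pi_c=R_cS_c$, and $Q_cS_c$ is still a PMF. Both $R_c$ and $S_c$ are positive on the support of $\pi_c$, so (5) holds and gives the inequality. If its value is zero, we cancel $S_c$ on that support. Conversely, if $Q_c=R_c$ there, the middle expression in (5) vanishes. This proves the first claim.

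For the second, replace $\pi$ by $P$ and keep the same CPTs, which are conditionals of $P$ wherever those are defined. If $P_\theta=P$, the first claim gives the required equations. Conversely, these equations and (2)–(3) give $P_\theta=P$ on the support of $P$. As both are PMFs, they agree everywhere. ∎

## Appendix C. Questions and Answers

> **Q1.** What is saved with respect to the earlier route? Is Tian's theorem used implicitly?

Written out in full, the earlier route first derives a product formula for the marginal of $P_\theta$ on every initial segment of the order. It divides consecutive marginals, and shows that each ratio depends only on $(v,\mathbf w_V)$, which yields the conditional independences of the endogenous BN. It then recovers $Q_c$ from the ratios by telescoping or induction, with extra care if a marginal vanishes. Finally, the likelihood criterion calls on the maximum-likelihood theorem for BNs, itself an application of Gibbs' inequality.

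Here Gibbs' inequality does the work of all these steps, and Tian's result comes out as a consequence. Take $\pi=P_\theta$ in Theorem 3. Then $0\le\lambda^*-l(\theta)=-D(P_\theta\,\|\,P)$, so $P_\theta=P$. This is Tian's factorisation, and the second claim of Theorem 3 gives his formula for $Q_c$.

> **Q2.** Why does the reduction intervene on a state that is never observed?

Because otherwise the query is identifiable. Suppose the whole graph, exogenous nodes included, is a polytree, with $Y\ne X$ and $P(x)>0$.

If $X$ is not an ancestor of $Y$, the query equals $P(y)$. If it is, the post-intervention value $Y_x$ depends only on exogenous variables that have a directed path to $Y$ avoiding $X$. None of them is an ancestor of $X$, since a polytree has at most one path between two nodes. Hence $Y_x$ is independent of $X$. As $Y_x=Y$ whenever $X=x$, every compatible model gives the value $P(y\mid x)$.

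For Markovian polytrees with tabulated CPTs, both values can be computed in polynomial time in the endogenous BN (Pearl, 1988). So, unless $\mathsf P=\mathsf{NP}$, hardness on compatible Markovian inputs requires interventions of probability zero. The proof of Zaffalon et al. (2023) does not specify the data, and leaves this point implicit.
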